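# CosNet without Covering Numbers: A Short Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The complex-valued spectral kernel network (CosNet) of Xue *et al.* [2023] combines a learned Fourier feature map with layers of unit-modulus weights. Its main theoretical guarantee is a norm-based generalization bound, derived through sparsification, layerwise covers and an entropy integral. However, none of this machinery is needed. We compare the loss with a Gaussian linear function of all the weights at once, and the bound follows from an estimate for the largest of finitely many Gaussians. The result has explicit constants and no logarithm of the sample size. It also displays two factors that the original statement omits: the Lipschitz constant of the loss, and the product of the layer norms in the first-layer term. An example shows that neither can be dropped.

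## 1 Introduction

A generalization bound controls the difference between expected and training loss, simultaneously for all networks in a class. For CosNet, Theorem 2 of Xue *et al.* [2023] bounds this difference, with probability at least $1-\delta$, by

$$
\mathcal O\left(\frac{8M}{n^{3/2}}+M\sqrt{\frac{\ln(1/\delta)}{n}}+\ln(n)\frac{\sqrt{\ln(W)\,W\|\boldsymbol X^0\|^2T^2+\ln(W)\,a_1^2\|\boldsymbol X\|^2}}{n}\right).\tag{1}
$$

Here $n$ is the sample size, $\boldsymbol X$ is the data matrix, and $\boldsymbol X^0$ is its image under the feature map. The numbers $M$, $W$ and $a_1$ bound the loss, the width and the first-layer weights, and $T$ measures the later layers.

The original argument has five stages. It proves Maurey's sparsification lemma, covers each layer, composes the covers by induction, evaluates Dudley's entropy integral, and applies the textbook Rademacher bound. In this paper, we keep only the last stage. The other four are replaced by a direct calculation, whose one lemma has a three-line proof. Our contributions are the following:

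- We prove the CosNet bound without covers, sparsification or chaining. Only symmetrization and McDiarmid's inequality are quoted.
- We remove the factor $\ln n$ and the term $8M/n^{3/2}$, and we need no bound on the input dimension.
- We show that (1) holds with an implied constant depending only on the Lipschitz constant $\rho$ of the loss and the product $P$ of the layer norms. With an absolute constant, it is false.

## 2 Related Work

**Covering-number bounds** The template behind (1), including the form of $T$, is due to Bartlett *et al.* [2017]. Chen *et al.* [2021] carried it over to complex-valued networks, and Xue *et al.* [2023] to CosNet. The recent width-independent bound of Shamir [2026] also uses covers and an entropy integral. Neyshabur *et al.* [2018] avoid covers through PAC-Bayes analysis, but obtain a different margin bound, with explicit depth and width factors.

**Contraction and perturbation** The work closest to ours is the vector-contraction inequality of Maurer [2016], whose proof extends a method of Meir and Zhang [2003]. Our Lemma 1 and its proof are Maurer's. The telescoping estimate that we combine with it is standard (Neyshabur *et al.* [2018]; Long and Sedghi [2020]), and our weights $p_l$ are those with which Bartlett *et al.* [2017] allocate covering radii. Controlling generalization by a Gaussian width of the parameter set is also a known idea; Ky [2026], for example, does so through generic chaining. What we add is that a single contraction, applied to suitably rescaled weights, produces the whole CosNet bound, including the exponent $2/3$ in $T$.

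## 3 Generalization of Complex-valued Spectral Kernel Networks

In this section, we first fix the setting and outline the argument. We then state the results and relate them to (1).

### 3.1 Preliminary

**Notations** Vectors carry the Euclidean norm $\|\cdot\|$. For matrices, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and the maximum of the absolute entries. Exponentials act entrywise. We identify $\mathbb C^d$ with $\mathbb R^{2d}$, so a complex matrix and its real block form have the same operator norm.

**Foundation setting** Let $L\ge2$, and let the widths $d^0=d^1,d^2,\dots,d^L$ be at most $W$, where $W\ge2$. The parameters are real matrices $\theta=(\boldsymbol\Omega,\boldsymbol A^2,\dots,\boldsymbol A^L)$. Here $\boldsymbol\Omega$ stacks two frequency matrices $\boldsymbol\omega,\boldsymbol\omega'\in\mathbb R^{d^0\times d^x}$, and $\boldsymbol A^l\in\mathbb R^{d^l\times d^{l-1}}$. CosNet is

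$$
F_\theta(\boldsymbol x)=\boldsymbol W^L\cdots\boldsymbol W^2\,\Phi_{\boldsymbol\Omega}(\boldsymbol x),\qquad
\boldsymbol W^l=e^{i\boldsymbol A^l},\qquad
\Phi_{\boldsymbol\Omega}(\boldsymbol x)=\frac{e^{i\boldsymbol\omega\boldsymbol x}+e^{i\boldsymbol\omega'\boldsymbol x}}{\sqrt{4d^0}}.
$$

Xue *et al.* express $\Phi_{\boldsymbol\Omega}$ through a matrix $\boldsymbol\Omega^1$, which stacks two copies of $\boldsymbol\Omega$, and a fixed summation matrix $\boldsymbol\Omega^2$ of operator norm $1/\sqrt{2d^0}$. Accordingly, fix $c_1\ge1/\sqrt{2d^0}$. Let $\Theta$ be the compact set, assumed nonempty, of parameters with

$$
\|\boldsymbol\Omega^1\|_1\le a_1,\qquad \|\boldsymbol A^l\|_1\le b_l,\qquad \|\boldsymbol W^l\|_{\rm op}\le c_l\qquad(2\le l\le L),
$$

and put

$$
P=\prod_{l=1}^Lc_l,\qquad T=P\Big(\sum_{l=2}^L(b_l/c_l)^{2/3}\Big)^{3/2}.
$$

These are the hypotheses of the theorem in the supplement of Xue *et al.*, with the norms used in its proof. Their main text interchanges the names $b_l$ and $c_l$ in the hypotheses.

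The loss $\mathcal L(F_\theta(\boldsymbol x),\boldsymbol y)$ takes values in $[0,M]$ and is $\rho$-Lipschitz in its first argument, on the outputs that $\Theta$ attains. The original proof uses this with $\rho=1$, when it asserts that composing with the loss does not increase covering numbers. For the bounded $L_p$ losses named there, $\|F_\theta(\boldsymbol x)-\boldsymbol y\|^p\le M$ with $p\ge1$, the condition holds automatically with $\rho=pM^{1-1/p}$.

The sample $S=\{(\boldsymbol x_j,\boldsymbol y_j)\}_{j=1}^n$ is drawn i.i.d. from $\mathcal D$. The matrices $\boldsymbol X$ and $\boldsymbol X^0$ have columns $\boldsymbol x_j$ and $\Phi_{\boldsymbol\Omega}(\boldsymbol x_j)$, respectively.

**Preliminary knowledge** Write $f_j(\theta)=\mathcal L(F_\theta(\boldsymbol x_j),\boldsymbol y_j)$. With independent uniform signs $\epsilon_j$, define

$$
\operatorname{gap}(\theta)=\mathbb E_{\mathcal D}\,\mathcal L(F_\theta(\boldsymbol x),\boldsymbol y)-\frac1n\sum_{j}f_j(\theta),\qquad
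\hat R_S=\frac1n\,\mathbb E_\epsilon\sup_{\theta\in\Theta}\sum_j\epsilon_jf_j(\theta).
$$

The symmetrization inequality states that $\Psi(S)=\sup_\theta\operatorname{gap}(\theta)-2\hat R_S$ has $\mathbb E\Psi\le0$. McDiarmid's inequality states that if replacing one example changes $\Psi$ by at most $c$, then $\Psi\le\mathbb E\Psi+c\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$. Both are in Mohri *et al.* [2018, Section 3.1 and Appendix D]. Here $c=M/n+2M/n$, so with probability at least $1-\delta$,

$$
\sup_{\theta\in\Theta}\operatorname{gap}(\theta)\le2\hat R_S+3M\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{2}
$$

### 3.2 Overall argument

It remains to bound $\hat R_S$, which takes three steps. Each $f_j$ is Lipschitz in a linear image of $\theta$. Hence $\epsilon_jf_j$ may be replaced by a Gaussian linear function of $\theta$. Finally, the supremum of a linear function over an $\ell_1$ ball is the radius times its largest absolute coefficient.

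### 3.3 Theoretical results

**Theorem 1.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, all $\theta\in\Theta$ satisfy*

$$
\operatorname{gap}(\theta)\le3M\sqrt{\frac{\ln(1/\delta)}{2n}}+\frac{12\rho\sqrt{\ln W}}{n}\Big(\frac{\sqrt n\,T}{c_1}+Pa_1\|\boldsymbol X\|_F\Big).
$$

Formula (1) leaves its norms unspecified. In its proof, $\|\boldsymbol X\|$ takes the place of a bound on $\|\boldsymbol X\|_1$. Also, $\|\boldsymbol X^0\|$ is used there as a bound over the whole class, although $\boldsymbol X^0$ depends on the weights. The next theorem puts Theorem 1 into the form (1), for both meanings of $\|\boldsymbol X^0\|$.

**Theorem 2.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, all $\theta\in\Theta$ satisfy*

$$
\operatorname{gap}(\theta)\le3M\sqrt{\frac{\ln(1/\delta)}{2n}}+36\rho\,\frac{\sqrt{\ln(W)\,W\|\boldsymbol X^0\|^2T^2+\ln(W)\,P^2a_1^2\|\boldsymbol X\|^2}}{n}\tag{3}
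$$

*in each of the following senses:*

1. *$\|\boldsymbol X^0\|$ is maximized over $\Theta$, and $\|\boldsymbol X\|$ is $\|\boldsymbol X\|_F$ or the larger $\|\boldsymbol X\|_1$.*
2. *$\|\boldsymbol X^0\|$ is evaluated at $\theta$ itself, and $\|\boldsymbol X\|=\|\boldsymbol X\|_1$.*

*In both cases, the norm of $\boldsymbol X^0$ may be the operator norm, and hence also $\|\cdot\|_F$ or $\|\cdot\|_1$.*

*Proof.* Both theorems are proved in the supplementary material below. □

### 3.4 Analysis of the bound

**Strength** For $n\ge2$, inequality (3) implies (1), with implied constant an absolute multiple of $\max\{1,\rho,\rho P\}$. It improves the complexity term by a factor $\ln n$. The covering estimates in Theorem 1 of Xue *et al.* play no role.

**Necessity of the factors** The original proof covers the first layer at the resolution wanted for the output, although later layers can magnify the error by $P$. This is where the factor in front of $a_1$ is lost. No other proof can remove it.

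**Proposition 1.** *Suppose that (1), with $a_1$ replaced by $\kappa(\rho,P)a_1$, holds uniformly over $\Theta$ with an absolute implied constant. Then there are constants $c,K>0$ such that $\kappa(\rho,P)\ge c\rho P$ whenever $P\in\{1,2,4,\dots\}$ and $\rho P\ge K$.*

*Proof.* See the supplementary material. □

Taking $\rho=1$ shows that the factor $P$ is needed. Taking $P=1$ shows that boundedness of the loss alone is insufficient.

## 4 Conclusion

The generalization bound of CosNet follows from one contraction in weight space. The product of the layer norms comes from telescoping, the exponent $2/3$ from Cauchy–Schwarz, and $\sqrt{\ln W}$ from a Gaussian maximum. The factor $\ln n$ was a cost of the entropy integral.

**Limitation** The Gaussian maximum costs only $\sqrt{\ln W}$ because the CosNet theorem constrains entrywise $\ell_1$ norms. Bartlett *et al.* [2017] ask for a covering-free proof of their bound under $(2,1)$-norm constraints, and our argument does not settle that question.

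# Supplementary Materials

Section 1 proves the two theorems. Section 2 proves Proposition 1, on which the theorems do not depend.

## 1 Proof of Theoretical Results

Throughout this section the sample is fixed, and suprema range over $\Theta$.

**Lemma 1** (Maurer [2016]). *Let $Z_1,\dots,Z_n$ be independent random linear functions of $\theta$, each with a centered Gaussian coefficient vector. Suppose that $|f_j(\theta)-f_j(\tilde\theta)|\le\mathbb E|Z_j(\theta)-Z_j(\tilde\theta)|$ for all $j,\theta,\tilde\theta$. Then*

$$
\mathbb E\sup_\theta\sum_j\epsilon_jf_j(\theta)\le\mathbb E\sup_\theta\sum_jZ_j(\theta).
$$

*Proof.* For any continuous $h:\Theta\to\mathbb R$,

$$
\begin{aligned}
2\,\mathbb E\sup(h+\epsilon_jf_j)
&=\sup_{\theta,\tilde\theta}\big[h(\theta)+h(\tilde\theta)+f_j(\theta)-f_j(\tilde\theta)\big]\\
&\le\mathbb E\sup_{\theta,\tilde\theta}\big[h(\theta)+h(\tilde\theta)+|Z_j(\theta)-Z_j(\tilde\theta)|\big]\\
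&=\mathbb E\sup(h+Z_j)+\mathbb E\sup(h-Z_j)=2\,\mathbb E\sup(h+Z_j).
\end{aligned}
$$

The absolute value can be removed because $\theta$ and $\tilde\theta$ can be exchanged. The last equality holds because $-Z_j$ has the law of $Z_j$. Now take the signs independent of the $Z_j$, and replace $\epsilon_jf_j$ by $Z_j$ for $j=1,\dots,n$ in turn. Each time, condition on the other summands and let $h$ be their sum. □

**Proof of Theorem 1.** Layers with $b_l=0$ are constant on $\Theta$, so we omit them from all sums and lists indexed by $l\ge2$. Put

$$
Q=\frac P{c_1},\qquad p_l=\frac{(b_l/c_l)^{2/3}}{\sum_{k\ge2}(b_k/c_k)^{2/3}},\qquad\lambda_l=\frac{Q}{c_l\sqrt{p_l}}.
$$

Then $\sum_lp_l\le1$ and $\sum_l\lambda_lb_l=T/c_1$.

*Step 1: dependence on the weights.* Let $\Delta$ denote the difference of a quantity between $\theta$ and $\tilde\theta$. Since $|e^{iu}|=1$ and $|e^{iu}-e^{iv}|\le|u-v|$, we have $\|\Delta\boldsymbol W^l\|_{\rm op}\le\|\Delta\boldsymbol A^l\|_F$ and

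$$
\|\Phi_{\boldsymbol\Omega}(\boldsymbol x)\|\le1,\qquad
\|\Delta\Phi(\boldsymbol x)\|\le\frac{\|\Delta\boldsymbol\omega\,\boldsymbol x\|+\|\Delta\boldsymbol\omega'\boldsymbol x\|}{\sqrt{4d^0}}\le c_1\|\Delta\boldsymbol\Omega\,\boldsymbol x\|.\tag{4}
$$

Change one factor of $F_\theta$ at a time, and then apply Cauchy–Schwarz with the vector $(1,\sqrt{p_2},\dots,\sqrt{p_L})$:

$$
\begin{aligned}
|\Delta f_j|&\le\rho\Big(P\|\Delta\boldsymbol\Omega\,\boldsymbol x_j\|+\sum_l\frac Q{c_l}\|\Delta\boldsymbol A^l\|_F\Big)\\
&\le\sqrt2\,\rho\Big(P^2\|\Delta\boldsymbol\Omega\,\boldsymbol x_j\|^2+\sum_l\lambda_l^2\|\Delta\boldsymbol A^l\|_F^2\Big)^{1/2}.
\end{aligned}\tag{5}
$$

*Step 2: linearization.* Let the vectors $\boldsymbol g_j\in\mathbb R^{2d^0}$ and the matrices $\boldsymbol G_j^l\in\mathbb R^{d^l\times d^{l-1}}$ have mutually independent standard normal entries. Define

$$
Z_j(\theta)=\sqrt\pi\,\rho\Big(P\langle\boldsymbol g_j,\boldsymbol\Omega\boldsymbol x_j\rangle+\sum_l\lambda_l\langle\boldsymbol G_j^l,\boldsymbol A^l\rangle\Big).
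$$

A centered Gaussian of variance $\sigma^2$ has mean absolute value $\sigma\sqrt{2/\pi}$, so $\mathbb E|\Delta Z_j|$ equals the last line of (5). Lemma 1 and the inequality $\langle\boldsymbol G,\boldsymbol A\rangle\le\|\boldsymbol G\|_\infty\|\boldsymbol A\|_1$ give

$$
n\hat R_S\le\sqrt\pi\,\rho\Big(Pa_1\,\mathbb E\Big\|\sum_j\boldsymbol g_j\boldsymbol x_j^\top\Big\|_\infty+\sum_l\lambda_lb_l\,\mathbb E\Big\|\sum_j\boldsymbol G_j^l\Big\|_\infty\Big).\tag{6}
$$

*Step 3: Gaussian maxima.* For $N\le W^2$ standard normal variables $\xi_k$, Jensen's inequality gives

$$
\mathbb E\max_k\xi_k^2\le4\ln\sum_k\mathbb Ee^{\xi_k^2/4}=4\ln(\sqrt2N)\le10\ln W.
$$

The matrix $\sum_j\boldsymbol G_j^l$ has at most $W^2$ entries, each of variance $n$. Column $k$ of $\sum_j\boldsymbol g_j\boldsymbol x_j^\top$ has $2d^0\le W^2$ entries, each of variance $\sum_j(\boldsymbol x_j)_k^2$. Bounding the maximum over these columns by a sum, we get

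$$
\mathbb E\Big\|\sum_j\boldsymbol G_j^l\Big\|_\infty^2\le10\,n\ln W,\qquad
\mathbb E\Big\|\sum_j\boldsymbol g_j\boldsymbol x_j^\top\Big\|_\infty^2\le10\,\|\boldsymbol X\|_F^2\ln W.
$$

Take square roots and substitute in (6). Since $\sqrt{10\pi}<6$,

$$
\hat R_S\le\frac{6\rho\sqrt{\ln W}}n\Big(\frac{\sqrt n\,T}{c_1}+Pa_1\|\boldsymbol X\|_F\Big).\tag{7}
$$

The theorem follows from (2). □

**Proof of Theorem 2.** Work on the event (2). Whenever $\|\boldsymbol X^0\|\ge\sqrt n/2$, the bound $1/c_1\le\sqrt{2W}$ gives

$$
\sqrt n\,T/c_1\le\sqrt8\,\sqrt W\|\boldsymbol X^0\|T.
$$

In that case (3) follows from (7) and the inequality $\sqrt8\,u+v\le3\sqrt{u^2+v^2}$.

For $\boldsymbol\Omega=\boldsymbol 0$, the feature map is a constant unit vector. Hence, by (4), every $\boldsymbol\Omega$ satisfies

$$
\sqrt n\,\|\boldsymbol X^0\|_{\rm op}\ge\Big\|\sum_j\Phi_{\boldsymbol\Omega}(\boldsymbol x_j)\Big\|\ge n-c_1\|\boldsymbol\Omega\|_1\|\boldsymbol X\|_1.
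$$

Taking $\boldsymbol\Omega=\boldsymbol 0$ proves part 1. The same inequality proves part 2 when $c_1a_1\|\boldsymbol X\|_1\le n/2$.

Suppose finally that $c_1a_1\|\boldsymbol X\|_1>n/2$. Since $\|F_\theta(\boldsymbol x)\|\le Q$, each $f_j$ varies by at most $2\rho Q$ on $\Theta$. Subtracting a constant from $f_j$ does not change $\hat R_S$, so

$$
2\hat R_S\le4\rho Q\le8\rho Pa_1\|\boldsymbol X\|_1/n.
$$

As $8<36\sqrt{\ln2}$, (2) again gives (3). □

## 2 Necessity of the Factors

**Proof of Proposition 1.** Let $C$ be the implied constant, and take $M=\delta=1/2$. Fix $n\ge2$ so large that $C$ times the sum of the first two terms of (1) is at most $1/16$. Put $K=8^n$.

Take $d^x=1$, all widths equal to $W=2$, and $c_1=1/2$. For $l\ge2$, take $b_l=0$ and $c_l=2$. Then every $\boldsymbol W^l$ is the all-ones matrix, $T=0$, and $P=2^{L-2}$. Suppose that $\rho P\ge K$, and set $a_1=8K/(\rho P)$. Let $x=1$ almost surely, let $y$ be uniform on $[0,1]$, and use the $\rho$-Lipschitz loss

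$$
\mathcal L(\boldsymbol u,y)=\operatorname{dist}(\rho\,y\operatorname{Im}u_1,\mathbb Z)\in[0,1/2].
$$

The frequencies $\boldsymbol\omega=\boldsymbol\omega'=(t,t)^\top$ are admissible for $0\le t\le K/(\rho P)\le1$. They give $F_\theta(1)=\sqrt2Pe^{it}(1,1)^\top$, so the loss equals $\operatorname{dist}(qy,\mathbb Z)$ with $q=\sqrt2\rho P\sin t$. Because $\sqrt2\sin t\ge t$ on $[0,1]$, every $q\in[0,K]$ is attained.

Given any sample, divide $[0,1)^n$ into $K$ cubes of side $1/8$. Two of the $K+1$ points $k(y_1,\dots,y_n)\bmod1$, for $k=0,\dots,K$, lie in the same cube. The difference of their indices is an integer $q\in[1,K]$ with $\operatorname{dist}(qy_j,\mathbb Z)\le1/8$ for all $j$. The expected loss for this $q$ is

$$
\int_0^1\operatorname{dist}(qy,\mathbb Z)\,dy=\frac14.
$$

Thus $\sup_\theta\operatorname{gap}(\theta)\ge1/8$ for every sample.

On the other hand, $T=0$ and $\|\boldsymbol X\|\le n$ in each of our norms. The assumed bound therefore yields

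$$
\frac18\le\frac1{16}+C\ln(n)\,\kappa(\rho,P)\,\frac{8K}{\rho P},
$$

so $\kappa(\rho,P)\ge\rho P/(128\,CK\ln n)$. □
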